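# THE LABEL COMPLEXITY OF OPTIMIZING UNKNOWN CONCAVE DISTRIBUTION-LEVEL OBJECTIVES FROM PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference-based post-training can optimize a reward that nobody has written down. Methods for distribution-level goals such as diversity, calibration, and fairness instead start from an explicit formula. In this work the objective is unknown, and an annotator reports only which of two tables of responses is better. We consider smooth concave objectives with up to two stages, one within each prompt and one across prompts. Labels follow the Bradley–Terry model. The policy class is convex, with Rademacher complexity at most $\sqrt{W/N}$ on $N$ samples and density ratios bounded below. We prove the following. (i) The minimax number of labels needed for $\varepsilon$-optimality is $\Theta(W/\varepsilon^3)$ for one stage and $\Theta(W/\varepsilon^4)$ for two. The upper bounds do not depend on the feature dimension and use one exact KL-regularized reward maximization per label. (ii) For polynomial objectives of fixed degree, the number is $W/\varepsilon^2$ up to logarithms, the same as for per-response rewards. (iii) On a family of problems that our method solves with $O(\varepsilon^{-4})$ labels, every method that fixes its comparisons in advance needs $e^{\Omega(1/\varepsilon)}$.

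## 1 INTRODUCTION

Learning from preferences is useful because people can recognize good behavior that they cannot specify (Christiano et al., 2017). Its standard formulations, including DPO and IPO, score responses one at a time and maximize the expected score (Rafailov et al., 2023; Azar et al., 2023).

Some goals are not expected scores. Variety, calibration, and parity between groups are properties of a collection of responses. Anonymous (2026) models such goals by a two-stage functional of feature expectations, and optimizes it by repeatedly injecting its *linearization reward* into preference training. Computing that reward requires the features and the derivatives of both stages. Preferences supply only the per-response part of the objective, and the rest must be designed by hand. This leaves a basic question open:

> *Can a distribution-level objective be optimized from preferences alone, and how many more labels does this take than for a per-response reward?*

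We determine the answer for smooth concave two-stage objectives. The learner shows two tables of responses and receives one noisy bit. It never sees the reward, the features, or either stage.

The starting observation is that when both tables come from the current policy, the influence of one response on the label can replace the linearization reward. The resulting error is inversely proportional to the dimensions of the table. A larger table also dilutes each response's influence, so the label count grows with its area. We give an algorithm that pays exactly this factor over convex classes with density ratios bounded below, and we prove that no algorithm pays less in the worst case. Each stage multiplies the label complexity by $1/\varepsilon$.

For polynomial objectives, extrapolation across small tables removes all but a polylogarithmic part of this cost. This case includes the objectives of all three testbeds in Anonymous (2026). Finally, we show that refreshing the policy from which comparisons are drawn can reduce the number of labels from exponential to polynomial. Appendix A discusses earlier work, and Appendices B and C contain the proofs.

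## 2 Formulation & Feedback Model

Let $\mathcal X$ and $\mathcal Y$ be finite prompt and response spaces. Their sizes do not enter our upper bounds. Fix a prompt distribution $\rho$ and a reference policy $\mu$, both with full support, and a compact convex policy class $\Pi\ni\mu$. Write $K(\pi)=\mathbb E_{x\sim\rho}\mathrm{KL}(\pi(\cdot|x)\|\mu(\cdot|x))$ and $\langle g,\pi\rangle=\mathbb E_{x\sim\rho}\sum_y g(x,y)\pi(y|x)$.

**The Joint Objective.** Following Anonymous (2026), we maximize $J(\pi)=U(\pi)-\beta K(\pi)$ over $\Pi$, where $\beta\ge0$ and the *utility* is

$$U(\pi)=\langle r,\pi\rangle+\Omega_2\big(\mathbb E_{x\sim\rho}\,\Omega_1(C(x,\pi))\big),\qquad C(x,\pi)=\mathbb E_{y\sim\pi(\cdot|x)}\phi(x,y).$$

The vector $C(x,\pi)$ is the *state* at $x$. A utility is *individual-level* if only the reward term is present. It is *single-stage* if it is *prompt-level* ($\Omega_2=\mathrm{id}$) or *pooled* ($\Omega_1=\mathrm{id}$). The learner knows $\rho,\mu,\Pi,\beta$, but not $r,\phi,\Omega_1,\Omega_2$.

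**Comparisons Between Tables.** A *table* $S$ has rows $j=1,\dots,n$. Row $j$ holds a prompt $x_j$ and a list of responses with empirical distribution $p_j$. Its utility is given by the same formula:

$$U(S)=\frac1n\sum_j\mathbb E_{p_j}r(x_j,\cdot)+\Omega_2\Big(\frac1n\sum_j\Omega_1(c_j)\Big),\qquad c_j=\mathbb E_{p_j}\phi(x_j,\cdot).\tag{1}$$

A query is a pair of tables of any size, in which prompts and responses may repeat. It returns a label $Z\in\{\pm1\}$ with conditional mean $f(U(S)-U(S'))$. The Bradley–Terry link is $f(t)=\tanh(t/2)$.

**Example 1 (Diversity).** *An annotator reads two sets of stories for one premise and chooses the better set. The judgment combines quality with variety, measured in features that the learner cannot access. Each table has one row.*

**Example 2 (Fairness).** *An auditor sees two sets of predictions for the same records and chooses between them using a private measure of accuracy and disparity. Each table has one column. A judgment of both diversity and fairness uses both stages.*

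**Assumption 1 (Utility).** *(i) $\|\phi\|\le B$. For $i=1,2$, the map $\Omega_i$ is $M_i$-Lipschitz with $L_i$-Lipschitz derivative on an open convex set containing its possible arguments. (ii) For any fixed prompts, (1) is concave in the distributions $(p_1,\dots,p_n)$.*

Part (i) is the regularity condition of Anonymous (2026), and every example in that paper satisfies part (ii). Approximating $\rho$ by rational weights shows that (ii) makes $U$ concave in $\pi$. We summarize the constants by

$$\Lambda_1=B^2M_2L_1,\qquad \Lambda_2=B^2M_1^2L_2,\qquad G\ \ge\ \max r-\min r+2BM_1M_2,$$

where $G>0$ is a known bound.

**Assumption 2 (Policy class).** *Let $w_\pi=\pi/\mu$. (i) $w_\pi\ge1/\Gamma$ for all $\pi\in\Pi$. (ii) For all $N$ and all prompts $x_1,\dots,x_N$, with independent $y_i\sim\mu(\cdot|x_i)$ and uniform signs $\sigma_i$,*

$$\mathbb E\sup_{\pi\in\Pi}\sum_{i=1}^N\sigma_i\big(w_\pi(x_i,y_i)-1\big)\le\sqrt{WN}.$$

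For example, if $\Pi$ is the convex hull of a finite set $\Pi_0$ with $w_\pi\le2$, Massart's lemma gives $W=2\log|\Pi_0|$.

A learner is *$\varepsilon$-optimal* on a family of utilities if, for each of them, it returns $\hat\pi\in\Pi$ with $\mathbb EJ(\hat\pi)\ge\max_\Pi J-\varepsilon$. The *label complexity* is the least number of queries that permits this, in the worst case over $(\rho,\mu,\Pi)$ satisfying Assumption 2.

**Theorem 1 (Label complexity).** *Let the link be Bradley–Terry, $\beta\in[0,1]$, $W\ge1$, $\Gamma\ge2$, $\Lambda\ge1$, and let $\varepsilon$ be below an absolute constant. Over utilities satisfying Assumption 1 with $G,\Lambda_1,\Lambda_2\le\Lambda$, the label complexity is as follows.*

| Utilities | Label complexity |
|---|---|
| Individual-level, or with $\Omega_1,\Omega_2$ polynomial of degree at most $d_0$ | $\Omega(W/\varepsilon^2)$ and $O(W\log^8(1/\varepsilon)/\varepsilon^2)$ |
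| Single-stage | $\Theta(W/\varepsilon^3)$ |
| Two-stage | $\Theta(W/\varepsilon^4)$ |

*The implied constants depend only on $\Lambda$, $\Gamma$, and $d_0$.*

The theorem counts labels rather than reading effort. Its single-stage lower bound uses prompt-level utilities, and we do not claim it for pooled utilities alone.

## 3 Iterative Optimization via Revealed Rewards

### 3.1 The Revealed Reward

Unless stated otherwise, this section allows any *admissible* link, which need not be known. This means an odd $f$ that is continuously differentiable on $[-G,G]$ and satisfies $\max\{0,1-t^2\}\le2f'(t)\le1$ there. The Bradley–Terry link is admissible.

Fix an *anchor* policy $\nu$ and dimensions $n,k$, and put $m=nk$. An *on-policy comparison* draws $x_1,\dots,x_n\sim\rho$ independently. It then fills two tables $S=(y_{ji})$ and $S'=(y'_{ji})$ on these prompts with $k$ independent responses per row from $\nu$, and queries them. Define the *revealed reward* and the *table value* by

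$$g_\nu(x,y)=2m\,\mathbb E[Z\mid x_1=x,\ y_{11}=y],\qquad \bar U(\nu)=\mathbb E\,U(S).$$

**Lemma 1 (The revealed reward linearizes the utility).** *Let Assumption 1 hold, let the link be admissible, and set*

$$b=\frac{4\Lambda_1}{k}+\frac{4\Lambda_2}{n}+\frac{3G^3}{nk}.$$

*For every full-support anchor $\nu$, policy $\pi$, and $\alpha\in[0,1]$:*

*(a) at each prompt, $g_\nu$ has mean zero under $\nu$ and takes values in an interval of length $G$;*

*(b) $\bar U(\pi)\le U(\pi)+b$;*

*(c) $U(\pi)\le\bar U(\nu)+\langle g_\nu,\pi-\nu\rangle+b$;*

*(d) $\bar U((1-\alpha)\nu+\alpha\pi)\ge\bar U(\nu)+\alpha(\langle g_\nu,\pi-\nu\rangle-b)-2(\Lambda_1+\Lambda_2)\alpha^2$.*

Thus $g_\nu$ satisfies the inequalities that a conditional-gradient method needs from a gradient. The link contributes little error because two on-policy tables have nearly equal utilities. The error $b$ is of order $1/k+1/n$. For comparison, the sampling floor in Anonymous (2026), where the objective is known, is of order $1/\sqrt k+1/\sqrt n$.

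### 3.2 Perturbed Surrogate Optimization

**Estimation.** One label gives the following affine function of $\pi$:

$$\hat g(\pi)=Z\sum_{j,i}\big[h_\pi(x_j,y_{ji})-h_\pi(x_j,y'_{ji})\big],\qquad h_\pi=\frac{\pi-\mu}{\nu}.\tag{2}$$

By symmetry its $2m$ signed terms have equal means, so $\mathbb E\hat g(\pi)=\langle g_\nu,\pi-\mu\rangle$.

**Perturbation.** This estimate is mostly noise. We stabilize the iterates by simulating the noise of future rounds, which needs no labels. A *noise block* draws an $n\times k$ table from $\rho$ and $\mu$, uniform signs $\sigma_{ji}$, and independent Bernoulli$(1/\Gamma)$ variables $\iota_{ji}$. It is the function

$$\zeta(\pi)=4\Gamma\sum_{j,i}\sigma_{ji}\iota_{ji}\big(w_\pi(x_j,y_{ji})-1\big).$$

**Algorithm 1** Conditional gradient from table comparisons

**Require:** rounds $T$, dimensions $n,k$, $\gamma=\frac G8\sqrt{T/W}$, initial anchor $\pi_1=\mu$

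For $t=1,\dots,T$:

1. Let $\xi_t$ be the sum of $T-t+1$ fresh noise blocks.
2. Find $\pi_t^*\in\arg\max_{\pi\in\Pi}\{\sum_{s<t}\hat g_s(\pi)+\xi_t(\pi)-(\gamma+t\beta)K(\pi)\}$.
3. Make one on-policy comparison at $\pi_t$ and form $\hat g_t$ by (2).
4. Set $\pi_{t+1}=(1-1/t)\pi_t+\pi_t^*/t$.

**Return** $\pi_{T+1}$.

Step 2 is an ordinary KL-regularized problem whose per-response reward is supported on the sampled responses. We assume it is solved exactly.

**Proposition 1 (Convergence).** *Under Assumptions 1 and 2, for any admissible link and $\beta\ge0$,*

$$\max_\Pi J-\mathbb EJ(\pi_{T+1})\le\big(4\sqrt{\Gamma nk}+2G\big)\sqrt{\frac WT}+\frac{2(\Lambda_1+\Lambda_2)(1+\log T)}{T}+3b.$$

For prompt-level utilities $\Lambda_2=0$, so we take $n=1$ and $k\asymp1/\varepsilon$. For pooled utilities $\Lambda_1=0$, so we take $k=1$ and $n\asymp1/\varepsilon$. In general we take $n,k\asymp1/\varepsilon$. Then $T=O(nkW/\varepsilon^2)$ suffices, which gives the upper bounds in the last two rows of Theorem 1.

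### 3.3 Polynomial Objectives and Unbounded Density Ratios

For polynomial stages, the revealed reward of a $k\times k$ table is nearly a low-degree polynomial in $1/k$. We can therefore extrapolate from small tables to infinitely large ones.

**Proposition 2 (Polynomial objectives).** *In the setting of Theorem 1, let $\Omega_1,\Omega_2$ be unknown polynomial maps of degree at most $d_0$. A variant of Algorithm 1 is $\varepsilon$-optimal using $O(W\log^8(1/\varepsilon)/\varepsilon^2)$ labels, on tables with $O(\log^4(1/\varepsilon))$ rows and columns.*

The lower bound on density ratios can be removed when $\Pi$ has finitely many generators, at the computational cost of enumerating them.

**Proposition 3 (Finitely generated classes).** *Let Assumption 1 hold with an admissible link. Let $\Pi$ be the convex hull of a finite set $\Pi_0\ni\mu$, and put $C_{\rm cov}=\mathbb E_{x\sim\rho}\sum_y\max_{\pi\in\Pi_0}\pi(y|x)$. If $nk\ge G^2$ and $\varepsilon\le1$, then $\lceil208\,nk\,C_{\rm cov}\log|\Pi_0|/\varepsilon^2\rceil$ comparisons suffice for expected suboptimality at most $\varepsilon/2+2b$.*

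## 4 Limits of Preference Feedback

### 4.1 The Cost of Each Stage

A learner might try to avoid dilution by using small tables, repeating responses, or choosing tables adaptively. None of these improves the worst-case rate.

**Proposition 4 (Lower bound).** *Let the link be Bradley–Terry and $\varepsilon\le2^{-17}$. Let $D,H$ be positive integers with $\beta D\le1$, $D\le1/(8\varepsilon)$, and $H\ge1/(4\varepsilon)$. There is a class $\Pi$, generated by $2^{HD}$ policies, that satisfies Assumption 2 with $\Gamma=2$ and $W=2\varepsilon HD^2$ and has the following property. For $\ell=0,1,2$ there is a family of individual-level, prompt-level, and two-stage utilities, respectively, satisfying Assumption 1 with $G,\Lambda_1,\Lambda_2\le1$, on which every $\varepsilon$-optimal learner needs*

$$T\ge c\,HD^2/\varepsilon^{1+\ell}$$

*labels. Here $c>0$ is absolute. The bound holds even if $\Omega_1$ and $\Omega_2$ are known.*

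Taking $D=1$ and $H=\lfloor W/(2\varepsilon)\rfloor$ gives all the lower bounds of Theorem 1. Taking $D=\lfloor1/(8\varepsilon)\rfloor$ gives $\Omega(\log|\Pi_0|/\varepsilon^{2+\ell})$ on a class with $C_{\rm cov}\le3/2$. So the exponents obtained from Proposition 3 are also optimal when $\beta\le\varepsilon$.

### 4.2 The Necessity of Anchor Refresh

Call a learner *static* if it chooses all its queries before seeing any label. This includes every procedure that collects a dataset once, fits a model of table utility, and optimizes the model.

**Theorem 2 (Static comparisons are exponentially worse).** *Let the link be Bradley–Terry, $\beta\in[0,1]$, and let $\varepsilon$ be below an absolute constant. There is a policy class and a family of pooled utilities satisfying Assumptions 1 and 2, with $G,\Lambda_1,\Lambda_2\le1$, $\Gamma=2$, and $W=O(1/\varepsilon)$, such that:*

1. *Algorithm 1 is $\varepsilon$-optimal with $O(\varepsilon^{-4})$ labels.*
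2. *Every $\varepsilon$-optimal static learner needs $e^{\Omega(1/\varepsilon)}$ queries, even if it is told the exact utility of every table it submits.*

## REFERENCES

J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. *NeurIPS*, 2017.

Anonymous. Preference optimization for distribution-level objectives. Submission to ICLR 2027, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. arXiv:2310.12036, 2023.

C.-F. Chen, J. Garza-Vargas, J. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.

A. Cutkosky. Anytime online-to-batch, optimism and acceleration. *ICML*, 2019.

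C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.

Y. Hu, S. Zhang, X. Chen, and N. He. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

K. Jamieson, R. Nowak, and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.

J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Transactions on Information Theory*, 2020.

J. Kim, J. Yun, J. D. Lee, and K.-S. Jun. Coverage improvement and fast convergence of on-policy preference learning. arXiv:2601.08421, 2026.

M. Machina. "Expected utility" analysis without the independence axiom. *Econometrica*, 1982.

M. Mohri, J. Schneider, and Y. Zhong. Generalized distributional alignment games for unbiased answer-level fine-tuning. arXiv:2605.02435, 2026.

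A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. *NeurIPS*, 2012.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.

R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

Y. Yue and T. Joachims. Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*, 2009.

Q. Zhang, H. Wei, and L. Ying. Reinforcement learning from human feedback without reward inference: Model-free algorithm and instance-dependent analysis. arXiv:2406.07455, 2024.

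Q. Zhang and L. Ying. Sign-SZPO: Provable preference-based reinforcement learning with an unknown link function. arXiv:2506.03066, 2025.

# Appendix

## A Related Work

### A.1 Preference Learning

Wang et al. (2023) reduce preference-based reinforcement learning to reward-based learning. Kim et al. (2026) analyze the advantage of on-policy preference data through coverage. The closest feedback model to ours is that of Zhang et al. (2024) and Zhang & Ying (2025), who compare batches of trajectories by their average reward. The latter paper allows more general links than ours and proves convergence to stationary points, at a rate that depends on the parameter dimension. Our utility is a nonlinear function of the batch, and our guarantees concern global optimality. We know of no earlier minimax label bounds for unknown distribution-level objectives.

### A.2 Optimization of Distributional Functionals

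The two-stage model and the damped surrogate scheme are those of Anonymous (2026), who builds on Hazan et al. (2019). In decision theory, the linearization reward corresponds to the local utility of Machina (1982). Hu et al. (2020) obtain a $1/k$ error for smooth convex nested expectations when gradients are available. Proposition 2 uses Richardson extrapolation, as in jackknife bias correction (Jiao & Han, 2020), and controls a polynomial in $1/k$ by Markov's inequality, as in Chen et al. (2024). Mohri et al. (2026) use polynomial estimators for known distributional rewards.

### A.3 Online and Derivative-Free Optimization

Estimator (2) is a score-function estimator (Williams, 1992). Simulating future noise is the random playout method of Rakhlin et al. (2012). Querying at the running average follows Abernethy & Wang (2017) and Cutkosky (2019), and Proposition 3 adapts EXP4 (Auer et al., 2002). Yue & Joachims (2009) optimize concave functions from noisy comparisons, with dimension-dependent bounds. Our lower bounds draw on the localized perturbations of Jamieson et al. (2012) and Shamir (2013), the hidden directions of Nemirovski (1994), and the local smoothing of Guzmán & Nemirovski (2015).

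## B Proofs for Section 3

### B.1 The Revealed Reward (Lemma 1)

*Proof.* Changing one response changes (1) by at most $G/m$. Hence $\Delta=U(S)-U(S')$ lies in $[-G,G]$. Given the prompts, $\Delta$ is symmetric, so $Z$ has mean zero. Together with $0\le2f'\le1$, this proves (a). The bounded-differences form of the Efron–Stein inequality, applied given the prompts, yields

$$\mathbb E\Delta^2\le\tfrac14\cdot2m\,(G/m)^2=G^2/(2m).$$

**Changing responses.** If $N_j$ responses change in row $j$, then $c_j$ moves by at most $2BN_j/k$. Taylor expansion of the two stages shows that the change in (1) differs from its first-order term by at most

$$\frac{2\Lambda_1}{n}\sum_j\Big(\frac{N_j}{k}\Big)^2+2\Lambda_2\Big(\frac{\sum_jN_j}{m}\Big)^2.\tag{3}$$

Let $A$ be the expected derivative of (1) at $S$ in the direction $(\pi(\cdot|x_j)-p_j)_{j\le n}$. By symmetry among rows and within each row, redrawing any one response from $\pi$ has expected first-order term $A/m$.

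Let $\tilde\Delta$ be the utility difference after redrawing $y_{11}$ from $\pi(\cdot|x_1)$. By (3),

$$|m\,\mathbb E[\tilde\Delta-\Delta]-A|\le2\Lambda_1/k+2\Lambda_2/m.$$

By definition, $\langle g_\nu,\pi-\nu\rangle=2m\,\mathbb E[f(\tilde\Delta)-f(\Delta)]$. Since $|2f'(t)-1|\le t^2$, this differs from $m\,\mathbb E[\tilde\Delta-\Delta]$ by at most $G\,\mathbb E(|\Delta|+G/m)^2\le3G^3/m$. Therefore

$$|\langle g_\nu,\pi-\nu\rangle-A|\le2\Lambda_1/k+2\Lambda_2/m+3G^3/m.\tag{4}$$

**Parts (b) and (c).** Let $U_n(\pi)$ be (1) on the sampled prompts with $p_j=\pi(\cdot|x_j)$. Comparison with an independent copy shows that $\Omega_1(C(x,\pi))$ has total variance at most $M_1^2B^2$. Expanding $\Omega_2$ about its mean argument then gives $|\mathbb EU_n(\pi)-U(\pi)|\le\Lambda_2/(2n)$.

Jensen's inequality gives $\bar U(\pi)\le\mathbb EU_n(\pi)$, which proves (b). Concavity gives $\mathbb EU_n(\pi)\le\bar U(\nu)+A$, which with (4) proves (c).

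**Part (d).** Redraw each response of $S$ from $\pi$ independently with probability $\alpha$. The result is a table from $(1-\alpha)\nu+\alpha\pi$, and the expected first-order term is $\alpha A$. The expectation of (3) is at most $2\Lambda_1(\alpha^2+\alpha/k)+2\Lambda_2(\alpha^2+\alpha/m)$. Now apply (4). □

### B.2 Convergence of the Scheme (Proposition 1)

**Lemma 2 (A noise block dominates the estimation error).** *Suppose $w_\nu\ge1/\Gamma$. For every convex function $\Psi$ on the space of affine functions of $\pi$,*

$$\mathbb E\Psi(\hat g-\mathbb E\hat g)\le\mathbb E\Psi(\zeta).$$

*Proof.* Let $\hat g'$ be an independent copy of $\hat g$ and let $\sigma$ be a uniform sign. By Jensen's inequality, symmetry, and convexity,

$$\mathbb E\Psi(\hat g-\mathbb E\hat g)\le\mathbb E\Psi(\sigma(\hat g-\hat g'))\le\mathbb E\Psi(2\sigma\hat g).\tag{5}$$

The sign $\sigma Z$ is independent of the tables. Corresponding entries of $S$ and $S'$ can also be swapped independently without changing their law. So $\sigma\hat g$ has the law of $\sum_{j,i}\sigma_{ji}[h(x_j,y_{ji})-h(x_j,y'_{ji})]$, where $h(x,y)$ denotes the function $\pi\mapsto h_\pi(x,y)$. By convexity again, (5) is at most $\mathbb E\Psi(4\sum_{j,i}\sigma_{ji}h(x_j,y_{ji}))$.

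Given the prompts, these terms are independent, and we replace them one at a time. Fix one term, with prompt $x$, and condition on the sum $\theta$ of the others. Put $v_y(\pi)=4(w_\pi(x,y)-1)$, so that the term is $\sigma v_y/w_\nu(x,y)$. The function $F_y(a)=\mathbb E_\sigma\Psi(\theta+\sigma av_y)-\Psi(\theta)$ is convex with $F_y(0)=0$. Hence $F_y(a)/a$ is nondecreasing for $a>0$, and

$$\mathbb E_{y\sim\nu}F_y(1/w_\nu)=\mathbb E_{y\sim\mu}\big[w_\nu F_y(1/w_\nu)\big]\le\Gamma^{-1}\mathbb E_{y\sim\mu}F_y(\Gamma).$$

The right side is the expected increment from the corresponding term of $\zeta$. □

*Proof of Proposition 1.* We first show that $K\le8W$ on $\Pi$. In Assumption 2(ii), repeat one prompt and restrict the supremum to $\{\mu,\pi\}$. The left side becomes the expected positive part of a centered i.i.d. sum whose terms have variance $\chi^2(\pi(\cdot|x)\|\mu(\cdot|x))$. The positive part of a standard Gaussian has mean greater than $1/\sqrt8$. So the central limit theorem gives $\chi^2\le8W$, and the claim follows from $\mathrm{KL}\le\chi^2$.

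**One-round bound.** Write $g_t=g_{\pi_t}$, $\bar g_t(\pi)=\langle g_t,\pi-\mu\rangle$, and $\Theta_t=\sum_{s\le t}\hat g_s$. With $\xi_{T+1}=0$, define

$$\Psi_t(\theta)=\max_{\pi\in\Pi}\{\theta(\pi)-(\gamma+t\beta)K(\pi)\},\qquad\Phi_t=\mathbb E\Psi_t(\Theta_t+\xi_{t+1}).$$

Condition on $\xi_{t+1}$ and on the history before round $t$, and apply Lemma 2. Since $\zeta+\xi_{t+1}$ has the law of $\xi_t$,

$$\Phi_t\le\mathbb E\Psi_t(\Theta_{t-1}+\xi_t+\bar g_t).$$

By first-order optimality, the objective of Step 2 at any $\pi\in\Pi$ is below its maximum by at least $\gamma\,\mathbb E_x\mathrm{KL}(\pi\|\pi_t^*)$. By Pinsker's inequality and Lemma 1(a),

$$\langle g_t,\pi-\pi_t^*\rangle-\gamma\,\mathbb E_x\mathrm{KL}(\pi\|\pi_t^*)\le G^2/(8\gamma).$$

Also $\Psi_t(\Theta_{t-1}+\xi_t)\le\Psi_{t-1}(\Theta_{t-1}+\xi_t)-\beta K(\pi_t^*)$. Combining these facts gives

$$\Phi_t\le\Phi_{t-1}+\mathbb E[\bar g_t(\pi_t^*)-\beta K(\pi_t^*)]+G^2/(8\gamma).$$

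**Regret.** The sum $\xi_1$ retains $mT/\Gamma$ terms on average. Assumption 2(ii) and Jensen's inequality therefore give $\Phi_0\le4\sqrt{\Gamma mWT}$. For any fixed $\pi\in\Pi$, we have $\Phi_T\ge\mathbb E\sum_t\bar g_t(\pi)-(\gamma+T\beta)K(\pi)$. Summing over rounds, and using $8W\gamma+TG^2/(8\gamma)=2G\sqrt{WT}$, we obtain

$$\mathbb E\sum_{t=1}^T\big[\langle g_t,\pi-\pi_t^*\rangle-\beta K(\pi)+\beta K(\pi_t^*)\big]\le(4\sqrt{\Gamma m}+2G)\sqrt{WT}.\tag{6}$$

**From regret to value.** Lemma 1(d) with $\alpha=1/t$, followed by Lemma 1(c), gives

$$t\bar U(\pi_{t+1})-(t-1)\bar U(\pi_t)\ge U(\pi)-\langle g_t,\pi-\pi_t^*\rangle-2b-2(\Lambda_1+\Lambda_2)/t.$$

Sum over $t$ and apply Lemma 1(b) to $\pi_{T+1}$. This policy is the average of the $\pi_t^*$, so $TK(\pi_{T+1})\le\sum_tK(\pi_t^*)$. Substituting (6) completes the proof. □

### B.3 Extrapolation Across Table Sizes (Proposition 2)

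*Proof.* Assume $d_0\ge1$ and let $\delta=\varepsilon/(36G)$. The Bradley–Terry link is analytic near $[-G,G]$. By Bernstein's approximation theorem, there is a polynomial $P$ of degree $p=O(\log(1/\varepsilon))$ with $|P'-f'|\le\delta$ on that interval. Put $d=2pd_0^2$.

**A polynomial in $1/k$.** Fix $\nu$ and $\pi$, take $n=k$, and let $\Delta,\tilde\Delta$ be as in Appendix B.1. Expand $P(\Delta)$ and $P(\tilde\Delta)$ into monomials. Each monomial is an average, over $e\le d$ row and column indices, of a product of coordinates of $r$ and $\phi$. The expectation of this product depends only on which indices equal each other or equal 1.

A pattern with $e'$ distinct values other than 1 occupies a fraction $(k-1)\cdots(k-e')/k^e$ of the index tuples. Hence $\mathbb E[P(\tilde\Delta)-P(\Delta)]$ is a polynomial in $1/k$ of degree at most $d$. It is $O(k^{-2})$ because $|\tilde\Delta-\Delta|\le G/k^2$. Consequently

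$$2k^2\,\mathbb E[P(\tilde\Delta)-P(\Delta)]=Q(1/k)$$

for a polynomial $Q$ of degree at most $d$.

Let $g^{(k)}$ be the revealed reward for $k\times k$ tables. The choice of $P$ gives $|Q(1/k)-\langle g^{(k)},\pi-\nu\rangle|\le2\delta G$. As $k\to\infty$, the quantity $A$ in (4) tends to the directional derivative $U'(\nu;\pi-\nu)$, by the law of large numbers and bounded convergence. Thus $|Q(0)-U'(\nu;\pi-\nu)|\le2\delta G$.

**Stable extrapolation.** Let $k_0=4d^2$ and use the nodes $1/k$ for $k_0\le k\le k_0^2$. Every point of $[0,1/k_0]$ is within $k_0^{-2}$ of a node. For any polynomial $Q$ of degree at most $d$, Markov's inequality on this interval gives $\|Q'\|_\infty\le2d^2k_0\|Q\|_\infty$. Hence

$$\|Q\|_\infty\le\max_k|Q(1/k)|+\tfrac12\|Q\|_\infty,$$

and so $|Q(0)|\le2\max_k|Q(1/k)|$. By the Hahn–Banach theorem, there are coefficients $\lambda_k$, depending only on $d$, with $\|\lambda\|_1\le2$ and $Q(0)=\sum_k\lambda_kQ(1/k)$ for all such $Q$. The reward $g=\sum_k\lambda_kg^{(k)}$ therefore satisfies

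$$|\langle g,\pi-\nu\rangle-U'(\nu;\pi-\nu)|\le6\delta G=\varepsilon/6.$$

By concavity of $U$ and the Taylor bound behind (3), the conclusions of Lemma 1 hold for $g$ with $\bar U=U$, $b=\varepsilon/6$, and interval length $2G$.

**The algorithm.** In Step 3, draw $k$ with probability $|\lambda_k|/\|\lambda\|_1$, compare $k\times k$ tables, and multiply (2) by $\|\lambda\|_1\operatorname{sign}\lambda_k$. The result has mean $\langle g,\pi-\mu\rangle$. As the noise block, use twice the block for a $k_0^2\times k_0^2$ table. Replace $G$ by $2G$ in $\gamma$.

Lemma 2 remains valid. After (5), condition on $k$ and follow its proof to reach $\|\lambda\|_1$ times a $k\times k$ block. Adding conditionally centered terms and scaling up a symmetric variable can only increase the expectation of a convex function.

The proof of Proposition 1 now bounds the suboptimality by

$$\big(8k_0^2\sqrt\Gamma+4G\big)\sqrt{W/T}+2(\Lambda_1+\Lambda_2)(1+\log T)/T+\varepsilon/2.$$

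Since $k_0=O(\log^2(1/\varepsilon))$, the claim follows. □

### B.4 Finitely Generated Classes (Proposition 3)

*Proof.* Write $C=C_{\rm cov}\ge1$, $\eta=\varepsilon/(52mC)$, and $R=1/(\eta\sqrt{2m})$. For a distribution $q$ on $\Pi_0$, let $\pi_q$ be the corresponding mixture. In round $t$, let $q_t$ maximize

$$F_t(q)=\sum_{s<t}v_s\cdot q-t\beta K(\pi_q)-\eta^{-1}\mathrm{KL}(q\|\mathrm{uniform}).$$

The entropy term gives $q_t$ full support. Make an on-policy comparison at $\pi_t=\pi_{q_t}$. For $\pi\in\Pi_0$, let $X_\pi$ be the sum in (2) with $h_\pi$ replaced by $\min\{\pi/\pi_t,R\}$, and set

$$v_t(\pi)=Z_tX_\pi+Ge_\pi,\qquad e_\pi=\mathbb E_x\sum_y(\pi-R\pi_t)_+\in[0,1].$$

The output is the average of the $\pi_t$.

**Regret.** Optimality gives $F_t(q)\le F_t(q_t)-\eta^{-1}\mathrm{KL}(q\|q_t)$. Hence $\max_q\{F_t(q)+v_t\cdot q\}\le F_t(q_t)+\eta^{-1}\log(e^{\eta v_t}\cdot q_t)$. Telescoping, and using $\log u\le u-1$, we get for every $q$

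$$\sum_t\big[v_t\cdot(q-q_t)-\beta K(\pi_q)+\beta K(\pi_t)\big]\le\frac{\log|\Pi_0|}{\eta}+\frac1\eta\sum_t(e^{\eta v_t}-1-\eta v_t)\cdot q_t.$$

**Bias.** Condition on the past and write $g_t=g_{\pi_t}$. Since $|g_t|\le G$, we have $0\le\mathbb Ev_t(\pi)-\langle g_t,\pi\rangle\le2Ge_\pi$. Moreover,

$$\sum_\pi q_t(\pi)\,\mathbb E_x\sum_y\pi^2/\pi_t\le C,\qquad(\pi-R\pi_t)_+\le\pi^2/(4R\pi_t).$$

So the $q_t$-average of the bias is at most $GC/(2R)\le\eta mC$.

**Second-order term.** The bound $e^u-1-u\le2(\cosh u-1)$ and convexity give

$$e^{\eta v_t(\pi)}-1-\eta v_t(\pi)\le[\cosh(2\eta X_\pi)-1]+[\cosh(2\eta G)-1].$$

The last bracket is at most $4\eta^2G^2$. Write $X_\pi=\sum d_{ji}$. Given the prompts, the $d_{ji}$ are independent, symmetric, and bounded by $R$. Since $2\eta^2mR^2=1$,

$$\mathbb E\cosh(2\eta X_\pi)\le\mathbb Ee^{2\eta^2\sum d_{ji}^2}\le1+8\eta^2m\,\mathbb E_x\sum_y\pi^2/\pi_t.$$

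Each round thus contributes at most $12\eta mC$ in expectation.

It follows that the expected average of $\langle g_t,\pi_q-\pi_t\rangle-\beta K(\pi_q)+\beta K(\pi_t)$ is at most $\log|\Pi_0|/(\eta T)+13\eta mC\le\varepsilon/2$. Lemma 1(b,c) gives $U(\pi_q)-U(\pi_t)\le\langle g_t,\pi_q-\pi_t\rangle+2b$. Concavity of $J$ completes the proof. □

## C Proofs for Section 4

### C.1 Concave Functions That Hide a Linear Signal

For a concave 2-Lipschitz function $h$ on a Euclidean space, define its Moreau envelope by $\mathcal Mh(u)=\max_e\{h(u+e)-\|e\|^2\}$. We use the following standard properties.

- The envelope is concave and 2-Lipschitz, with 2-Lipschitz gradient.
- It is monotone in $h$, and it inherits monotonicity and Lipschitz bounds in each coordinate.
- The maximizer has $\|e\|\le1$, so $\mathcal Mh(u)$ depends only on $h$ within distance 1 of $u$.
- The envelope of a coordinate function $v$ is $v+\frac14$.

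For vectors $z,u$ and scalars $v,t,\bar t$, define

$$\psi_1(z,v)=\mathcal M\min\{v,\,6-2\|z\|\},\qquad\bar\psi_1(z)=\mathcal M(6-2\|z\|),$$

$$\psi_2(u,t,\bar t)=\mathcal M\min\{t,\,\bar t+3-\|u\|\}.$$

**Lemma 3.** *Everywhere, $\psi_1\le\min\{v+\frac14,6\}$. In addition:*

1. *Suppose $|v|\le\|z\|$. Then $0\le\bar\psi_1-\psi_1\le9$. If $\|z\|\le1$, then $\psi_1=v+\frac14$. If $\|z\|\ge9$, then $\psi_1=\bar\psi_1$.*
2. *Suppose $0\le\bar t-t\le9$. If $\|u\|\le1$, then $\psi_2=t+\frac14$. If $\|u\|\ge14$, then $\psi_2$ is a function of $(u,\bar t)$ alone.*

*Proof.* The first claim follows from monotonicity in $h$.

For part 1, the difference $6-2\|z\|-v$ between the two pieces is $\sqrt5$-Lipschitz. At the given point it lies in $[6-3\|z\|,\,6-\|z\|]$. On the surrounding unit ball it is therefore at most 9, positive if $\|z\|\le1$, and negative if $\|z\|\ge9$.

For part 2, the difference $\bar t-t+3-\|u\|$ is $\sqrt3$-Lipschitz. It is at least 2 if $\|u\|\le1$ and at most $-2$ if $\|u\|\ge14$. Locality of the envelope gives both parts. □

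From now on, $\kappa=1/64$ and $a=256\sqrt{2\varepsilon}\le1$. Note that $\kappa a\sqrt{2\varepsilon}=8\varepsilon$.

### C.2 The Cost of Each Stage (Proposition 4)

*Proof.* **Policy class.** Let $\mathcal X=[H]$ and $\mathcal Y=[D]\times\{\pm1\}$, with $\rho$ and $\mu$ uniform. Put $\tau=\sqrt{2\varepsilon D}\le\frac12$, and let $\Pi$ consist of the policies

$$\pi_\theta((i,o)|x)=\frac{1+\tau\theta_{xi}o}{2D},\qquad\theta\in[-1,1]^{H\times D}.$$

We may take $\Gamma=2$. Grouping samples by $(x,i)$ and applying Cauchy–Schwarz bounds the expectation in Assumption 2(ii) by $\tau\sqrt{HDN}$. This gives $W=2\varepsilon HD^2$.

**Utilities.** For a hidden $s\in\{\pm1\}^{H\times D}$, let $\phi(x,(i,o))=(e_x,\ oe_i,\ os_{xi}/\sqrt D)$, where $e_x,e_i$ are standard basis vectors. Then $B=\sqrt3$ is valid. Row $j$ has state $(e_{x_j},z_j,v_j)$, where $z_j$ does not depend on $s$ and $v_j=\langle s_{x_j},z_j\rangle/\sqrt D$. In particular $|v_j|\le\|z_j\|\le1$. Put

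$$u=\frac1n\sum_je_{x_j},\qquad t=\frac1n\sum_j\psi_1\Big(\frac{z_j}a,\frac{v_j}a\Big),\qquad\bar t=\frac1n\sum_j\bar\psi_1\Big(\frac{z_j}a\Big).$$

Lemma 3 gives $0\le\bar t-t\le9$. The three families are

$$U_s^{(0)}=\frac{\kappa a}{n}\sum_jv_j,\qquad U_s^{(1)}=\kappa a^2t,\qquad U_s^{(2)}=\kappa a^2\psi_2(u/a,t,\bar t).$$

The first is individual-level, with reward range at most $2\kappa$. The second is prompt-level and concave, with $M_1=2\kappa a$ and $L_1=2\kappa$. For the third, take

$$\Omega_1(u,z,v)=\big(u,\ a\psi_1(z/a,v/a),\ a\bar\psi_1(z/a)\big),\qquad\Omega_2=\kappa a^2\psi_2(\cdot/a).$$

The constants $M_1=3$, $L_1=3/a$, $M_2=2\kappa a$, and $L_2=2\kappa$ are valid. They give $\Lambda_1=18\kappa$, $\Lambda_2=54\kappa$, and $2BM_1M_2\le21\kappa$. This utility is concave because $\psi_2$ is concave and nondecreasing in $t$ and $\bar t$, which are concave in the $p_j$. Thus all three families satisfy Assumption 1 with $G,\Lambda_1,\Lambda_2\le1$.

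**Optimization requires estimating $s$.** Under $\pi_\theta$, every prompt has $\|z\|\le\sqrt{2\varepsilon}\le a$. Also $\|u\|=H^{-1/2}\le a$. By Lemma 3, each of the three utilities equals a constant plus

$$8\varepsilon\,\mathrm{cor}(s,\theta),\qquad\text{where}\quad\mathrm{cor}(s,\theta)=\frac1{HD}\sum_{x,i}s_{xi}\theta_{xi}.$$

Moreover $0\le\beta K\le\beta\tau^2\le2\varepsilon$ on $\Pi$. Comparing with $\theta=s$, an $\varepsilon$-optimal output $\pi_{\hat\theta}$ must satisfy $\mathbb E\,\mathrm{cor}(s,\hat\theta)\ge5/8$ for every $s$.

**Every table is weakly informative.** Let $s^{xi}$ be $s$ with entry $(x,i)$ flipped. The flip changes $v_j$ by $2|z_{ji}|/\sqrt D$ in rows with prompt $x$, and leaves $u$ and $\bar t$ fixed. The function $\psi_1$ is 1-Lipschitz in $v$, and $\psi_2$ is 1-Lipschitz in $t$. Hence

$$\big|U_s^{(\ell)}(S)-U_{s^{xi}}^{(\ell)}(S)\big|\le\frac{2\kappa a}{\sqrt D}\cdot\frac1n\sum_{j:x_j=x}|z_{ji}|.$$

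By Lemma 3, for $\ell\ge1$ the sum may be restricted to rows with $\|z_j\|<9a$. For $\ell=2$, the left side also vanishes unless $\|u\|<14a$. Now sum the squares over $i$ using the triangle inequality in $\mathbb R^D$, and then sum over $x$. The result is at most $4\kappa^2a^2\|u\|^2/D$ times the largest $\|z_j\|^2$ among the retained rows. So for every table and every $s$,

$$\sum_{x,i}\big|U_s^{(\ell)}(S)-U_{s^{xi}}^{(\ell)}(S)\big|^2\le V:=\frac{4\kappa^2a^2(14a)^{2\ell}}{D}=O\Big(\frac{\varepsilon^{1+\ell}}D\Big).\tag{7}$$

**Assouad's argument.** Let $P_s$ be the law of the learner's transcript and output. Two Bradley–Terry labels whose logits differ by $\delta$ have KL divergence at most $\delta^2/8$. Apply (7) to both tables of each query. The chain rule then gives, for any adaptive learner,

$$\sum_{x,i}\mathrm{KL}(P_s\|P_{s^{xi}})\le TV/2.$$

Draw $s$ uniformly. Pairing $s$ with $s^{xi}$, and using Pinsker's and Jensen's inequalities,

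$$\mathbb E\,\mathrm{cor}(s,\hat\theta)\le\frac1{HD}\sum_{x,i}\mathbb E_s\mathrm{TV}(P_s,P_{s^{xi}})\le\sqrt{\frac{TV}{4HD}}.$$

The left side is at least $5/8$, so $T\ge HD/V=\Omega(HD^2/\varepsilon^{1+\ell})$. □

### C.3 Static Comparisons (Theorem 2)

*Proof.* **Construction.** Take $\varepsilon$ small enough that $9a\le1/8$. Use one prompt, $D=\lceil a^{-2}\rceil$, responses $(i,o,o')\in[D]\times\{\pm1\}^2$, and uniform $\mu$. The hidden parameters are $s\in\{\pm1\}^D$ and $\omega\in\{\pm1\}$. Set

$$\phi=\big(oe_i,\ os_i-\tfrac14,\ o',\ \omega o'\big),\qquad r=\beta\log(1+os_i/4).$$

Write the pooled state as $(z,v)$ with $z=(z^1,z^2,z^3)$. Then $z^2=\langle s,z^1\rangle-\frac14$ and $v=\omega z^3$, so $|v|\le\|z\|$.

Take $\Omega_1=\mathrm{id}$ and $\Omega_2=\kappa a^2\psi_1(\cdot/a)$. With $B=\sqrt5$, we have $\Lambda_1=0$ and $\Lambda_2=10\kappa$. Also $G=1$ is valid, because $\log(5/3)+4\sqrt5\,\kappa<1$.

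Define $\pi_s=\mu\cdot(1+os_i/4)$ and $\pi_{s,\omega}=\pi_s\cdot(1+\sqrt{2\varepsilon}\,\omega o')$. Let $\Pi$ be the convex hull of all the $\pi_{s,\omega}$. It contains their average $\mu$, and its density ratios lie in $[\frac12,2]$. Massart's lemma gives $W=2(D+1)\log2=O(1/\varepsilon)$. Part 1 now follows from Proposition 1.

**The optimum.** The choice of $r$ gives

$$J(\pi)=\kappa a^2\psi_1(z/a,v/a)-\beta\,\mathrm{KL}(\pi\|\pi_s).$$

At $\pi_{s,\omega}$ we have $\|z^1\|=1/(4\sqrt D)\le a/4$, $z^2=0$, and $v=|z^3|=\sqrt{2\varepsilon}$. Thus $\|z\|\le a$, and the KL term is at most $2\varepsilon$. With $J_0=\kappa a^2/4$, Lemma 3 yields $\max_\Pi J\ge J_0+6\varepsilon$.

**Static queries miss $\omega$.** Draw $s$ and $\omega$ uniformly and independently. By Lemma 3, a table's utility can depend on $\omega$ only if $\|z\|<9a$. This requires both $\|z^1\|<9a$ and $\langle s,z^1\rangle\ge1/8$.

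For a static learner, the vectors $z^1$ of the submitted tables are independent of $s$. Let $E$ be the event that some submitted table has $\|z\|<9a$. Hoeffding's inequality and a union bound give

$$\Pr(E)\le2T\exp\Big(-\frac{1}{128(9a)^2}\Big)=2Te^{-c'/\varepsilon}$$

for an absolute constant $c'>0$.

The event $E$ is determined by $s$ and the queries. Given these, outside $E$ the feedback and the output are independent of $\omega$, so the output's coordinate $v$ has mean zero. Lemma 3 gives $J\le J_0+\kappa av$ and $J\le6\kappa a^2=6\cdot2^{11}\varepsilon$ for every policy. Using the first bound outside $E$ and the second on $E$,

$$\mathbb E\big[\max_\Pi J-J(\hat\pi)\big]\ge6\varepsilon\big(1-2^{11}\Pr(E)\big).$$

This exceeds $\varepsilon$ unless $\Pr(E)\ge2^{-12}$. Hence an $\varepsilon$-optimal static learner needs $T\ge2^{-13}e^{c'/\varepsilon}$ queries. □
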